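\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\tb}{\tilde b}
\newcommand{\bx}{\bar x}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\tr}{\mathsf{r}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title[Nonconvergence of Gradient Sampling]{Nonconvergence of the Gradient Sampling Algorithm on an Open Set of Spectral Abscissa Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient sampling algorithm was invented to minimize the spectral abscissa, but its convergence theory does not cover that function. We show that the theory cannot be extended to it, even for generic single-input feedback problems whose eigenvalues have multiplicity at most two. For each Armijo parameter we construct an open set of affine families of monic polynomials on whose root abscissa the algorithm converges to a point that is not Clarke stationary, while passing its stationarity test infinitely often. This happens for starting points near a given point, with probability close to one if the initial radius and target are suitably small. We require the sampling radius to shrink much faster than the stationarity target: the reduction factors must satisfy $\theta_\eps\le\theta_\nu^{30}$.
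\end{abstract}
\maketitle

\section{Introduction}
Burke, Lewis and Overton introduced the gradient sampling (GS) algorithm to minimize the spectral abscissa of an affine matrix family \cite{BLO02b}. Their convergence proof \cite{BLO05}, and Kiwiel's refinement of it \cite{Kiw07}, assume local Lipschitz continuity, which the abscissa lacks. Burke and Lin \cite{BL21} treat directionally Lipschitz functions. For these, nearby gradients recover the Clarke subdifferential under mild regularity \cite{BLO02a,DIL15}, so that cluster points are stationary when the stationarity targets tend to zero. A real double eigenvalue is compatible with this theory, but a nonreal one is not. Nonsymmetric spectral functions are left open at the end of \cite{BL21}, and the survey \cite[\S3.3]{BCLOS20} asks why the method behaves so well on them.

One might hope that the algorithm converges for all but exceptional data, or at least when multiplicities are low. An isolated counterexample would leave the first hope intact. We rule out both for the root abscissa
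\[
f(x)=\max\{\re z: p(z;x)=0\},\qquad p(z;x)=p_0(z)+\textstyle\sum_{i=1}^nx_ip_i(z),
\]
of an affine family of monic real polynomials \cite{BO01,BGMO12}. These are the spectral abscissas of single-input systems under static output feedback.

For each Armijo parameter, Theorem \ref{thm:main} gives an open set of families, with $77$ variables and degree $150$, and for each family a point near which the algorithm gets trapped. There are no Clarke stationary points in the trap. All roots there have multiplicity at most two, and the conditions that define the multiple roots and the ties between real parts have independent gradients. The sample size and the backtracking factor are arbitrary. The essential restriction is $\theta_\eps\le\theta_\nu^{30}$, where $\theta_\eps$ and $\theta_\nu$ are the factors that reduce the radius and the target. It allows a fixed target, as well as $\theta_\eps=0.1$ with $\theta_\nu\ge0.93$. Nonconvergence theorems are known for other methods, such as steepest descent with inexact line searches \cite{AO20} and probabilistic direct search \cite{HZ26}, but they rest on different mechanisms.

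The construction has three parts. A nonreal double root lets the stationarity test succeed falsely, with probability about $\eps^6\nu^3$ or more at radius $\eps$ and target $\nu$. Many simple roots with equal real parts make real progress less likely than that, since it needs a sample for each of them. Finally, a real double root absorbs surplus samples, which would otherwise keep the iterates away from the nonreal one.

Section 2 constructs the families. Section 3 states the algorithm, estimates the probabilities of its possible moves, and proves the theorem. Section 4 discusses what remains open.

\section{Preliminaries}
\subsection{Notation}
We write $\bar\partial f$ for the Clarke subdifferential \cite{RW98} and $B_\rho(x)$ for an open Euclidean ball. Given the Armijo parameter $\beta\in(0,1)$, we choose positive constants $\alpha$, $\eta$, $\zeta$ in this order, each sufficiently small. Constants in $O(\alpha^k)$ are absolute, and those in $O(\zeta)$ depend only on $\alpha$.

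All other constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the family and on the parameters $m,\gamma,\theta_\eps$ of the algorithm. They never depend on the iterate, the radius $\eps$ or the target $\nu$. The radius is always small, and $o(1)$ refers to $\eps\downarrow0$. The letters $\delta,\delta'$ denote small constants chosen within a proof. We put $\iota:=1/\log(1/\eps)$, and $\lessapprox$ means $\lesssim$ up to a power of $\iota$.

If two compact convex sets are at Hausdorff distance $\Delta$, then adding the optimality conditions for their shortest vectors $g,g'$ gives
\begin{equation}\label{eq:stable}
\norm{g-g'}^2\le\Delta(\norm g+\norm{g'}).
\end{equation}

\subsection{The Families}
Let $J=72$ and $n=J+5$. A monic real polynomial close to $z^2(z^2+1)^2\prod_{j=1}^J(z^2+(j+1)^2)$ factors as
\[
Q(z)\,\bar Q(z)\,\big((z-\mu_\tr)^2+\tb\big)\prod_{j=1}^J\big((z-\mu_j)^2+\omega_j^2\big),\qquad Q(z)=(z-\mu_\tc-i\omega)^2+b-ic,
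\]
with $\omega$ near $1$ and $\omega_j$ near $j+1$. The factors are coprime, so these $2J+6$ real numbers are analytic coordinates. Hence there is an affine family $p^\circ$ that passes through the given polynomial at $x=0$ and in which the coordinates have prescribed gradients there.

Let $\mathbf 1=e_6+\dots+e_n$ and $v_j=e_{5+j}-\mathbf 1/J$. We prescribe $\nabla\omega_j=0$ and
\begin{equation}\label{eq:model}
\begin{gathered}
\nabla b=2e_1-e_2,\quad \nabla\tb=e_2-e_1,\quad \nabla c=e_3,\quad \nabla\omega=3e_4-\alpha e_5,\\
\nabla\mu_\tc=e_1+e_4,\qquad \nabla\mu_\tr=e_1-e_4+\alpha e_5,\\
\nabla\mu_j=e_1-e_4-\alpha e_5+\alpha^2v_j+(-1)^j\alpha^3e_3 .
\end{gathered}
\end{equation}
The gradients of the $n$ functions $\Xi:=(\mu_\tc,\mu_\tr,\mu_1,\dots,\mu_J,b,c,\tb)$ span $\mathbf 1^\perp$. Their only linear relation is $\nabla\phi=0$, where
\[
\phi:=\tfrac12\mu_\tc+\tfrac14\mu_\tr+\tfrac1{4J}\textstyle\sum_j\mu_j-b-\tb .
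\]
We consider families that satisfy the following hypothesis.
\begin{quote}\it
$\cH$: The coefficients of $p$ are within $\zeta^2$ of those of $p^\circ$, and there is a ball $\Omega=B_{4\rho}(\bx)\subset B_{\zeta^2}(0)$ such that $\Xi(\bx)=0$ and $\Xi$ is a diffeomorphism near the closure of $\Omega$.
\end{quote}
On $\Omega$ the gradients are then within $O(\zeta)$ of \eqref{eq:model}.

Write $w=a+is=\sqrt{-b+ic}$ with $a\ge0$, and $r=\sqrt{\max\{-\tb,0\}}$. Thus $b=s^2-a^2$ and $c=2as$. On $\Omega$ we have $|w|,r=O(\zeta)$ and
\[
f=\max\{F_\tc,F_\tr,\mu_1,\dots,\mu_J\},\qquad F_\tc:=\mu_\tc+a,\quad F_\tr:=\mu_\tr+r.
\]
The function $a$ is $\frac12$-H\"older in $(b,c)$, nonincreasing in $b$, and at most $|c|/(2\sqrt b)$ when $b>0$.

\begin{lem}[An Open Set without Stationary Points]\label{lem:open}
Hypothesis $\cH$ holds on a nonempty open set of affine families. Under $\cH$, $\dist(0,\bar\partial f(x))$ is bounded away from zero on $\Omega$.
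\end{lem}
\begin{proof}
Add a tiny positive multiple of $\mathbf 1$ to each $\nabla\mu_j$ in \eqref{eq:model}. This makes $\Xi'(0)$ invertible, and the inverse function theorem gives $\cH$ for all nearby families.

Let $y(x)$ be the smooth vector field along which every $\mu_i$ increases at unit rate while $b,c,\tb$ stay constant. The flow of $(y,1)$ preserves the epigraph of $f$ in both time directions. Every Clarke normal is therefore orthogonal to $(y(x),1)$, and so $\ip{v}{y(x)}=1$ for all $v\in\bar\partial f(x)$.
\end{proof}

\subsection{Types and Deficits}
Since $\Xi$ is a chart, $f$ is differentiable at a point of $\Omega$ exactly when the rightmost root in the closed upper half-plane is unique and simple. Such a point has one of the following \emph{types}:
\[
\begin{array}{ll}
\text{simple type } j\ \ (f=\mu_j): & \nabla f=\nabla\mu_j,\\
\text{type } \tr\ \ (f=F_\tr,\ \tb>0): & \nabla f=\nabla\mu_\tr,\\
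\text{wall type}\ \ (f=F_\tr,\ \tb<0): & \nabla f=\nabla\mu_\tr-\nabla\tb/(2r),\\
\text{type } \tc\ \ (f=F_\tc): & \nabla f=\nabla\mu_\tc-\chi\nabla b+\frac{s}{2|w|^2}\nabla c,\quad \chi:=\frac{a}{2|w|^2}.
\end{array}
\]
Because the family is affine, $P(z):=\nabla_xp(z;x)$ does not depend on $x$. If $z$ is the rightmost root, then
\begin{equation}\label{eq:root}
\nabla f(x)=-\re\big(P(z)/p'(z;x)\big).
\end{equation}

The \emph{deficits} at $x$ are the nonnegative numbers
\[
h_i:=f-\mu_i\quad(i=\tc,\tr,1,\dots,J),\qquad b_+:=\max\{b,0\},\qquad W:=\tb+h_\tr^2.
\]
We call $h_\tc,h_\tr,b_+,W$ the \emph{core} deficits and denote their sum by $\sigma$. Sort $h_1,\dots,h_J$ as $h_{(1)}\le\dots\le h_{(J)}$, and put $\tau_k:=\sigma+h_{(k+1)}$ for $0\le k<J$. Since $b\ge-h_\tc^2$, the function
\[
h:=f-\phi
\]
is comparable to the sum of all the deficits. In particular, $0\le h(x)\lesssim\norm{x-\bx}^{1/2}$.

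\subsection{Blocked Directions}
A dot denotes the derivative along a unit vector $d$. The next lemma concerns the exact vectors \eqref{eq:model}. Let $V$ be the span of $\nabla b,\nabla c,\nabla\mu_\tc,\nabla\omega$.

\begin{lem}[Blocked Directions]\label{lem:block}
Fix $j\le J$ and let
\[
g=v-Z\nabla\tb+\lambda_\tr\nabla\mu_\tr+\textstyle\sum_{i\le J,\,i\ne j}\lambda_i\nabla\mu_i,\qquad v\in V,\quad Z,\lambda_\tr,\lambda_i\ge0.
\]
Then $g=0$ only if $v$ and all the coefficients vanish. If $g\neq0$ and $d=-g/\norm g$, then $\max\{\dot\mu_\tc,\dot\mu_\tr,\dot\mu_j,-\dot b,-\dot{\tb},|\dot c|\}$ is at least a positive constant depending only on $\alpha$.
\end{lem}
\begin{proof}
If $g=0$, the inner product with $v_j$ shows that every $\lambda_i$ vanishes. The vector $e_1+2e_2-e_4-(3/\alpha)e_5$ is orthogonal to $V$ and has inner product $-1$ with both $-\nabla\tb$ and $\nabla\mu_\tr$. Hence $Z=\lambda_\tr=0$.

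By compactness it remains to show that the maximum is positive. Suppose it is not. Then $\dot c=0$, so
\[
\dot\mu_j-\tfrac1J\textstyle\sum_i\dot\mu_i=\alpha^4\sum_i\lambda_i/(J\norm g)\ge0.
\]
Now $\dot\phi=0$ forces $\dot\mu_\tc=\dot\mu_\tr=\dot b=\dot{\tb}=0$ and all $\lambda_i=0$. Thus $d$ lies in the span of $e_1,\dots,e_5$ and is orthogonal to a basis of that span, which is impossible.
\end{proof}

\section{The Gradient Sampling Algorithm}
We use the algorithm of \cite{Kiw07} in the form given in \cite{BL21}, with zero termination tolerances.

\noindent\rule{\textwidth}{1pt}

\noindent{\bf The GS Algorithm}

\noindent{\bf Initialization:} Choose a point $x^0$ of differentiability, $\eps_0,\nu_0>0$, $m\ge n+1$, $\beta,\gamma,\theta_\eps\in(0,1)$ and $\theta_\nu\in(0,1]$.

\noindent{\bf For $k=0,1,\dots$ do}
\begin{enumerate}[label=(\roman*)]
\item Draw $m$ independent uniform samples from $B_{\eps_k}(x^k)$. Let $g^k$ be the shortest vector in the convex hull of the gradients at $x^k$ and at the samples.
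\item If $\norm{g^k}\le\nu_k$, set $(x^{k+1},\eps_{k+1},\nu_{k+1})=(x^k,\theta_\eps\eps_k,\theta_\nu\nu_k)$ and $t_k=0$.
\item Otherwise keep $\eps_k$ and $\nu_k$, and put $d^k=-g^k/\norm{g^k}$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x^k+td^k)<f(x^k)-\beta t\norm{g^k}$, and set $x^{k+1}=x^k+t_kd^k$.
\item If $f$ is not differentiable at $x^{k+1}$, move this point by at most $\min\{t_k,\eps_k\}$ to a point of differentiability that satisfies the same decrease condition.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}
\medskip

The choice in (iv) is left free in \cite{BL21}. We take the move so short that it changes $f$ by at most $\eps_k$. The stopping tests of \cite{BL21}, for a zero gradient or a nondifferentiable sample, almost surely never apply in $\Omega$.

We run the algorithm on $f(\rho\,\cdot)$, which is again the abscissa of an affine family. This amounts to running it on $f$ with radii $\rho\eps_k$, targets $\nu_k/\rho$ and trial steps $\rho\gamma^i$. We adopt the latter description in all proofs.

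Until Theorem \ref{thm:main} we study one iteration from a fixed $x\in B_\rho(\bx)$, with $\eps^{1/30}\le\nu\le\eta$. The \emph{members} are $x$ and the samples. Fix weights $\lambda_y$ with $g=\sum\lambda_y\nabla f(y)$, and call $y$ \emph{active} if $\lambda_y>0$. With $G:=\norm g$, every member satisfies
\begin{equation}\label{eq:qp}
\ip{\nabla f(y)}{d}\le-G,\qquad\text{with equality if $y$ is active.}
\end{equation}
Functions and dots are evaluated at $x$ unless stated otherwise. We put $\psi_i:=\dot\mu_i+G$.

Since $\norm{\nabla\phi}=O(\zeta)$, a step with $G>\eta$ lowers $h$ by at least $\beta tG/2$. Any other step raises $h$ by at most $t$. Our aim is to show that the steps with $G\le\eta$ are negligible compared with
\[
R:=\E[\,tG;\ G>\eta\,]\qquad\text{and}\qquad \Pi:=\Prob(G\le\nu).
\]

\subsection{Sampling}
In the chart $\Xi$, the sampling ball contains a cube about $x$ of half-side $\te\asymp\eps$, and the sampling density is comparable to $\eps^{-n}$. Say that a point $y$ of the cube \emph{favors} $i$ if
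\[
\mu_i(y)-\mu_i\in[-\te/4,-\te/8]\quad\text{and}\quad \mu_{i'}(y)-\mu_{i'}\le-3\te/4\ \text{ for all } i'\ne i.
\]
This condition costs only a constant factor in probability.

\begin{lem}[Prescribing Types]\label{lem:types}
\begin{enumerate}[label=(\alph*)]
\item A point $y$ of differentiability that favors $\tc$, with $\tb(y)\ge\tb$ and $a(y)\ge h_\tc-\te/4$, has type $\tc$.
\item If $i\ne\tc$ and $h_i\le\iota\eps$, a sample has type $i$ with probability $\gtrsim\sqrt\eps$.
\item Let $W\le\iota\eps$ and fix a small $\delta_1>0$. Call $y$ a \emph{good wall point} if it has wall type, favors $\tr$, and $\tb-\tb(y)\in[\delta_1\eps,2\delta_1\eps]$. A sample is a good wall point with probability $\gtrsim\sqrt\eps$, and with probability $\gtrsim1$ if $h_\tr\le\sqrt\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate. We have $a(y)\le a+\te/4$ whenever $b(y)\ge b$, $|b(y)|\ge\te/4$ and $|c(y)-c|\le\delta\eps^{3/2}$. These conditions have probability $\gtrsim\sqrt\eps$. For (b), also let $y$ favor $i$ and take $\tb(y)\ge\tb+\te/2$. For (c), note that $r(y)\ge h_\tr$. If $h_\tr\le\sqrt\eps$, then $r(y)-h_\tr\gtrsim\sqrt\eps$, and it is enough to keep $(b,c)$ within $\delta\eps$ of its value at $x$.
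\end{proof}

\begin{lem}[False Certificates]\label{lem:cert}
If $\sigma\le\iota^2\eps$, then $\Pi\gtrsim\eps^6\nu^3$.
\end{lem}
\begin{proof}
Put $q=p/Q$ and
\[
T(y):=\big(\mu_\tc(y),\ \omega(y),\ \arg q(\mu_\tc(y)+i\omega(y);y)\big).
\]
In the model \eqref{eq:model}, the direction $v_1-v_2$ is orthogonal to $V$ and changes $T_3$ at the rate $-2\alpha^2(\frac13-\frac18)\neq0$. Hence $(b,c,T)$ is a submersion on $\Omega$. By Lemma \ref{lem:types}(a), the cube contains a ball of radius $\asymp\eps$, centered on $\{b=c=0\}$, in which almost every point has type $\tc$.

Take two samples $y_1,y_2$ in this ball, with $y_1$ in its inner half, such that
\[
s_1,\,-s_2\in[\delta\eps,2\delta\eps],\qquad a_1,a_2\le\delta^2\eps^2.
\]
Each of the two has $(b,c)$ in a set of area $\asymp\eps^5$, which costs a factor $\asymp\eps^3$. Their rightmost roots are $z_i=(\mu_\tc+i\omega)(y_i)+w_i$. The numbers $p_i':=p'(z_i;y_i)=2w_iq(z_i;y_i)$ satisfy
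\[
\arg p_i'=\arg w_i+T_3(y_i)+\operatorname{Im}(\kappa w_i)+O(\eps^2),
\]
where $\kappa$ is bounded and depends only on $x$. Now require
\[
|z_1-z_2|\le\delta'\nu\eps,\qquad|\arg p_1'-\arg p_2'-\pi|\le\delta'\nu\eps.
\]
Given $y_1$ and $w_2$, this holds when $T(y_2)$ lies in a certain cube of side $\asymp\nu\eps$ within $O(\delta\eps)$ of $T(y_1)$. That costs a factor $\asymp\nu^3$. By \eqref{eq:root}, the convex combination of $\nabla f(y_1)$ and $\nabla f(y_2)$ with weights proportional to $|p_i'|\asymp\delta\eps$ has norm $O(\delta'\nu/\delta)\le\nu$.
\end{proof}

\subsection{Short Gradient Combinations}
Let $\Lambda_\tc$ and $\Lambda_j$ be the total weights of the members of types $\tc$ and $j$. Let $\Lambda_\tr$ be the total weight of the type $\tr$ and wall members, and put $\Lambda=\sum_j\Lambda_j$. Summing over the members of type $\tc$ or of wall type, as appropriate, set
\[
M=\sum\frac{\lambda_y}{|w(y)|},\quad X=\sum\lambda_y\chi(y),\quad Y=\sum\frac{\lambda_ys(y)}{2|w(y)|^2},\quad Z=\sum\frac{\lambda_y}{2r(y)}.
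\]
Then
\begin{equation}\label{eq:g}
g=\textstyle\sum_i\Lambda_i\nabla\mu_i-X\nabla b+Y\nabla c-Z\nabla\tb+O\big(\eps(1+M+Z)\big).
\end{equation}
Fix a small $\delta_0>0$ and call the sample \emph{tame} if $\eps M\le\delta_0(1+G)$. For a tame sample, $X+|Y|+Z$ is at most an absolute multiple of $1+G$, and up to errors $O(\zeta)(1+G)$,
\begin{equation}\label{eq:comp}
\begin{gathered}
g_1=1-2X+Z,\quad g_2=X-Z,\quad g_3=Y+\alpha^3\textstyle\sum_j(-1)^j\Lambda_j,\\
g_4=2\Lambda_\tc-1,\quad g_5=\alpha(\Lambda_\tr-\Lambda),\quad g_{5+j}=\alpha^2(\Lambda_j-\Lambda/J),\\
G\dot b=5X-3Z-2,\qquad G\dot{\tb}=1-3X+2Z .
\end{gathered}
\end{equation}
Call the sample \emph{one-sided} if $s\ge0$ for all members of type $\tc$, or $s\le0$ for all of them.

\begin{lem}[Missing Types]\label{lem:missing}
\begin{enumerate}[label=(\alph*)]
\item If the sample is tame, and $\Lambda_\tc\le1/4$ or $G\ge3$, then $G\ge1/3$ and $\psi_\tc\ge G/25$. This applies to every one-sided sample.
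\item If the sample is tame and no member of type $\tr$ is active, then $G\ge\alpha/6$ and $\psi_\tr\gtrsim1$.
\end{enumerate}
\end{lem}
\begin{proof}
The bounds are clear when $G\ge3$, so let $G<3$. In (a), \eqref{eq:comp} gives $g_4\le-\frac12+O(\zeta)$, and so $G\psi_\tc=G^2-g_1-g_4+O(\zeta)\ge0.4$. A one-sided sample has $M\le2(X+|Y|)$. By \eqref{eq:g} it is tame, and $\Lambda_\tc\le M\max|w|=O(\zeta)(1+G)$.

In (b), $\Lambda_\tr\le2Z\max r=O(\zeta)$. If $\Lambda_\tc\ge3/4$, then $g_4\ge\frac12-O(\zeta)$ and $G\psi_\tr=G^2-g_1+g_4+O(\alpha)\ge0.4$. Otherwise $\Lambda\ge1/5$ and $g_5\le-\alpha/6$. An active simple type $j$ then gives
\[
G\psi_\tr=\ip{\nabla\mu_j-\nabla\mu_\tr}{g}+o(1)=-2\alpha g_5+O(\alpha^3)\ge\alpha^2/4.\qedhere
\]
\end{proof}

We split the event $\{G\le\eta\}$ into its tame part $\cF$ and the remainder $\cN$. For a large constant $C_0$, call a member of type $\tc$ \emph{singular} if $|w|\le C_0\eps$ and $a\le C_0\eps|w|$. Put
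\[
D:=|\mu_\tr-\mu_\tc|+\eps,\qquad B:=|b|+\eps,\qquad u:=D\sqrt B/\eps .
\]

\begin{lem}[The Two Ways for $g$ to Be Short]\label{lem:short}
\begin{enumerate}[label=(\alph*)]
\item On $\cN$ there are at least two singular members. Let $\cN_k$ be the part of $\cN$ on which exactly $k$ simple types occur among the members. Then $\Prob(\cN_k)\lesssim\eps^{3+k/2}$ if $x$ is singular, and $\Prob(\cN_k)\lesssim\eps^{6+(k-1)_+/2}$ otherwise.
\item On $\cF$ we have $G\gtrsim1$, every type has an active member, and the sample is not one-sided. If $\cF$ can occur, then
\[
|c|+|\tb|+\max_j|\mu_j-\mu_\tr|+(\mu_\tc-\mu_\tr)_++(-b)_+\lesssim\eps,\qquad D\lesssim B\lesssim\eps^{2/3},
\]
and a sample has simple type with probability $\lesssim u$. In particular, $\Prob(\cF)\lesssim u^{J-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) On $\cN$, \eqref{eq:g} gives $1+X+|Y|\lesssim\eps M$. Give the members of type $\tc$ the probability weights $\lambda_y/(M|w(y)|)$. The averages of $|w|$, $a/|w|$ and $s/|w|$ are then all $O(\eps)$. By Markov's inequality the singular members carry weight at least $0.9$, and so both signs of $s$ occur among them.

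A singular point has $|b|\lesssim\eps^2$ and $|c|\lesssim\eps^3$, so a sample is singular with probability $\lesssim\eps^3$. If the sampling ball contains a singular point, then $|b|\lesssim\eps$ and $\mu_j\le\mu_\tc+O(\eps)$ throughout the ball. A point of simple type then has $a\lesssim\eps$, hence $|c|\lesssim\eps^{3/2}$, which has probability $\lesssim\sqrt\eps$. A union bound finishes (a).

(b) The components of $\Xi$ have independent gradients, $\sum_i\Lambda_i=1$, and $\delta_0$ is small. Hence \eqref{eq:g} gives $G\gtrsim1$. By \eqref{eq:comp}, $(\Lambda_\tc,\Lambda_\tr,\Lambda_j,X,Z)$ is close to $(\frac12,\frac14,\frac1{4J},1,1)$. Together with Lemma \ref{lem:missing}, this proves the first sentence, and hence the $O(\eps)$ bounds on the first four terms in the display.

Since $X/\Lambda_\tc$ is close to $2$, some member of type $\tc$ has $\chi\le6$. At that member $a\le12(b+2a^2)$, so $0\le a\lesssim b$. This gives $(-b)_+\lesssim\eps$ and $D\lesssim B$. Some member also has $\chi\ge1/2$. At that member $|c|=2a|s|\ge2b_+^{3/2}$, so $B\lesssim\eps^{2/3}$. Finally, a point of simple type has $a\lesssim D$, and hence $|c|\lesssim D\sqrt B$.
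\end{proof}

We shall twice use the following identity. For real $z$ near $0$, write $p=((z-\mu_\tr)^2+\tb)\,\tilde q$, so that $\tilde q>0$. With $\xi=z-\mu_\tr$,
\begin{equation}\label{eq:wall}
\ip{P(z)}{d}/\tilde q(z;x)=\dot{\tb}-2\xi\dot\mu_\tr+(\xi^2+\tb)\,\dot{\tilde q}/\tilde q .
\end{equation}
The ratio $\dot{\tilde q}/\tilde q$ is bounded independently of $\zeta$.

\begin{lem}[Stepsize Bounds]\label{lem:step}
On $\cF$ we have $t\lesssim\sqrt\eps$. For $k<J$ we have $t\lesssim\tau_k$ on $\cN_k$, outside an event of probability $O(\eps^8)$.
\end{lem}
\begin{proof}
On $\cF$, the active type $\tr$ and wall members give $\psi_\tr=O(\eps)$ and $\dot{\tb}=O(\eps)$. Also $h_\tr\lesssim\sqrt\eps$. Take $z=f(x)-\beta tG$, so that $\xi=h_\tr-\beta tG$. The step was accepted, so
\[
0<p(z;x+td)=p(z;x)+t\ip{P(z)}d.
\]
As $t\le\rho$, \eqref{eq:wall} yields $0<\frac32\xi^2+2tG\xi+O(\eps)$. If $\beta tG\ge2h_\tr$, the right side is at most $-\beta t^2G^2/4+O(\eps)$. In either case $tG\lesssim\sqrt\eps$.

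On $\cN$, all members have $|w|\lesssim\sqrt\eps$. Outside an event of probability $O(\eps^8)$, at most one sample has $|w|<\eps^{3/2}$. Let $z_1,z_2$ be the rightmost roots of the two members of type $\tc$ with the smallest $|w|$. Let $V'$ be the span of the real and imaginary parts of $P(z_1)$ and of the divided difference $P[z_1,z_2]$. For $p^\circ$, the real and imaginary parts of $P(i)$ and $P'(i)$ form a basis of $V$, so $V'$ is within $O(\zeta)$ of $V$. By \eqref{eq:root} and Newton interpolation, the gradients of these two members lie in $V'$. Every other gradient of type $\tc$ is within $O((\eps+|w|)^2/|w|)=O(\sqrt\eps)=o(\nu)$ of $V'$.

Some simple type $j$ with $h_j\le h_{(k+1)}$ is absent. If a step is taken, then $G>\nu$. By the first part of Lemma \ref{lem:block}, $d$ is then within $O(\zeta)$ of one of the directions considered there. Hence one of $\mu_\tc,\mu_\tr,\mu_j,-b,-\tb,\pm c$ increases along the whole step at a rate bounded below in terms of $\alpha$.

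At $x$ we have $b,\tb,|c|\le\sigma$. At $x+td$ every $\mu_i$ is below $f(x)$, and $a,r\le\sigma+2t$. So $-b$, $-\tb$ and $|c|$ are at most $O(\zeta)(\sigma+t)$ there. Each of the alternatives therefore gives $t\lesssim\sigma+h_j$.
\end{proof}

\subsection{Descent}
We now show that a deficit can be reduced at a much smaller cost in probability than $\cN$ requires.

\begin{lem}[Reducing a Deficit]\label{lem:descent}
\begin{enumerate}[label=(\alph*)]
\item If $\sigma\ge\iota^2\eps$, then $R\gtrapprox\eps^4$.
\item Suppose that $\sigma\le\iota^2\eps$ or that $x$ is singular. For $k<J$ and $\tau=\min\{\tau_k,\iota\eps\}$,
\[
R\gtrsim\eps^{(3+k)/2}\,\tau\,\min\{\sqrt{\tau/\eps},\ \tau/\eps^2\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
There are three cases:
\[
\text{(A) } h_\tc\le\iota^2\eps,\ b\le\iota\eps;\qquad
\text{(B) } h_\tc\le\iota^2\eps,\ b>\iota\eps;\qquad
\text{(C) } h_\tc>\iota^2\eps .
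\]
In (A) let $\tau=\min\{\tau_k,\iota\eps\}$, taking $k=0$ for part (a). In (B) and (C) let $\tau=\iota\eps$. Call a deficit \emph{tight} if it is below $\tau/5$, and \emph{loose} otherwise, except that in (C) we always count $h_\tc$ as loose. Either a core deficit is loose, or we are in case (A) and at most $k$ of the $h_j$ are tight. Call $x$ \emph{special} if $b_+$ is the only loose core deficit.

We prescribe the following samples, each at a cost $\gtrsim\sqrt\eps$ by Lemma \ref{lem:types}.
\begin{itemize}
\item If $h_\tr$ is tight, one sample of type $\tr$. Otherwise, one sample of a simple type with tight deficit, if such a type exists.
\item If no core deficit is loose, one sample of each simple type with tight deficit.
\item If $W$ is tight, one good wall point. Its cost is constant if $h_\tr\le\sqrt\eps$.
\end{itemize}
At most two more samples, of type $\tc$, are specified below. The rest are \emph{fillers}, each of constant cost. If $x$ is special, the fillers are good wall points. Otherwise, in (A) and (B), they have type $\tc$ with $b(y)\ge b$ and $c(y)\ge\te/2$. In (C) we may assume $c\ge0$, and the fillers are any points with $c(y)>c$.

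The sample will be tame, and it will either miss a simple type or be one-sided. Hence $G>\eta$ by Lemma \ref{lem:short}. We shall also check that
\begin{equation}\label{eq:need}
X\le\tfrac12\ \text{ if $x$ is special},\qquad G\ge\tfrac13\ \text{ if $h_\tc$ is loose}.
\end{equation}
Say that a function \emph{passes} at $t$ if its value at $x+td$ is below $f(x)-\beta tG$.

\smallskip\noindent\emph{Step 1: Given \eqref{eq:need}, $F_\tr$ and all $\mu_j$ pass whenever $t(1+G)\le\delta\tau$.}
A function $\mu_i$ passes if $h_i$ is loose. For $i\ne\tc$ it also passes if there is a member of type $i$, by \eqref{eq:qp}. This covers $\mu_\tr$, and leaves only the tight $h_j$ when some core deficit is loose.

If $h_\tr$ is tight, then $G\ge1/3$. This follows from \eqref{eq:need} and \eqref{eq:comp}, since $Z=0$ in (A) and (B) when $W$ is loose. Then $\dot\mu_j\le\dot\mu_\tr+O(\alpha)\le-G+O(\alpha)$. If $h_\tr$ is loose, then $G\ge\alpha/6$ by Lemma \ref{lem:missing}, and the simple sample gives $\dot\mu_j\le-G+O(\alpha^2)$. In both cases $\mu_j$ passes, because $\alpha\ll1-\beta$.

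Put $H=f(x)-\beta tG-\mu_\tr(x+td)>0$. Then $F_\tr$ passes if $\tb(x+td)+H^2>0$, and
\[
\tb(x+td)+H^2\ge W+tK-O(t^2),\qquad K:=\dot{\tb}-2h_\tr\psi_\tr+2(1-\beta)h_\tr G .
\]
This is positive if $W$ is loose. If $W$ is tight, it suffices to show $K\gtrsim\eps$. The good wall point $y$ has $r(y)\ge h_\tr$ and $r(y)\gtrsim\sqrt\eps$, and \eqref{eq:qp} gives $\dot{\tb}\ge2r(y)\psi_\tr-O(\eps)$.

If no member of type $\tr$ is active, then $\psi_\tr\gtrsim1$ and so $K\gtrsim\sqrt\eps$. Otherwise $\psi_\tr=O(\eps)$, and $K\gtrsim\eps^{3/4}$ if $h_\tr\ge\eps^{3/4}$. In the remaining case $\tb=o(\eps)$. For $z=\mu_\tr(y)+r(y)$, \eqref{eq:root} and \eqref{eq:qp} give $\ip{P(z)}d\ge2G\,r(y)\,\tilde q(z;y)$. Since $y$ favors $\tr$, \eqref{eq:wall} then yields
\[
\dot{\tb}\ge2G\big(\mu_\tr-\mu_\tr(y)\big)-O(\delta_1\eps)\gtrsim\eps .
\]
It remains to treat $F_\tc$ in each of the three cases.

\smallskip\noindent\emph{Step 2: Case (C).}
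The sample will be one-sided, so $G\ge1/3$ and $\psi_\tc\asymp G$. Take a trial step $t\asymp\iota^5\eps^{5/2}/G$. If $F_\tc\le f-\iota^2\eps/2$ at $x$, then $F_\tc$ passes by H\"older continuity.

Otherwise $a\ge\iota^2\eps/2$. Move $w^2=-b+ic$ outward along its ray by a distance between $\te/4$ and $\te/2$. Prescribe a sample $y$ with $c(y)>0$ and with $w(y)^2$ within $\iota\eps^{3/2}$ of this segment. By Lemma \ref{lem:types}(a), it can be given type $\tc$ at a total cost $\gtrapprox\sqrt\eps$.

The step does not meet $\{c=0,\ b\ge0\}$, since $t\ll a^2$. At each of its points, $|w|\le|w(y)|$, and $w/|w|$ is within $o(|w(y)|)$ of $w(y)/|w(y)|$. Since $|w(y)|\gtrsim\sqrt\eps$, \eqref{eq:qp} for $y$ shows that along the step
\[
\ip{\nabla a}{d}=\frac{\re\big(\ip{-\nabla b+i\nabla c}{d}\,\bar w/|w|\big)}{2|w|}\le-(1-o(1))\,\psi_\tc .
\]
So $F_\tc$ has slope at most $-(1-o(1))G$, and it passes. We obtain $R\gtrapprox\eps^{3/2}\eps^{5/2}$.

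\smallskip\noindent\emph{Step 3: Case (B).}
Prescribe two samples of type $\tc$ with opposite signs of $s$, with $0\le b(y)-b\le\iota^2\eps$ and $a(y)\le\iota^2\eps$. Each costs $\gtrapprox\sqrt\eps$. We have $M\le b^{-1/2}$, so the sample is tame, and $X=o(1)$ if $x$ is special.

For this pair, \eqref{eq:qp} gives $|\dot c|/(2\sqrt b)\le-\psi_\tc+o(1)$. For $t\asymp\iota^2\eps$, the bound $a\le|c|/(2\sqrt b)$ at $x+td$ then gives $a(x+td)\le a-t\psi_\tc+o(t)$. So $F_\tc$ passes, and $R\gtrapprox\eps^2\cdot\eps$.

\smallskip\noindent\emph{Step 4: Case (A).}
Here $h_\tc,|b|\le\tau$ and $|c|\lesssim\tau^{3/2}$. If $x$ has type $\tc$, leave it out of the convex hull for now. Prescribe samples $y_1,y_2$ of type $\tc$ with $b(y_i)\in[\te/4,\te/2]$, with $s_1>0>s_2$, and with $\chi_i:=\chi(y_i)\asymp1$. We adjust $\chi_i$ through the coordinate $c(y_i)$, keeping everything else fixed. Confining $\chi_i$ to an interval of length $\Delta$ costs $\asymp\sqrt\eps\,\Delta$, and within that interval $\nabla f(y_i)$ varies by $O(\Delta)$.

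The sample is tame, since $M\lesssim\eps^{-1/2}$. For the pair, \eqref{eq:qp} gives
\begin{equation}\label{eq:pair}
|\dot c|\lesssim\sqrt\eps,\qquad \psi_\tc\le\bar\chi\,\dot b+O(\sqrt\eps)
\end{equation}
with $\bar\chi$ between $\chi_1$ and $\chi_2$. In particular, $G\lesssim1$. We choose a common value $\chi^*$ for $\chi_1$ and $\chi_2$ as follows.
\begin{itemize}
\item If $x$ is special, let $\chi^*=1/10$. Then $X\le1/8$, so $-\dot b\gtrsim1$ by \eqref{eq:comp}. Hence $\psi_\tc<0$, and $\Lambda_\tc>1/4$ by Lemma \ref{lem:missing}(a).
\item If $h_\tc$ is loose, let $\chi^*$ be a large constant. Since $\Lambda_\tc\le X/\min\chi_i$, Lemma \ref{lem:missing}(a) gives $G\ge1/3$ and $\psi_\tc\ge G/25$.
\item Otherwise, note that $\psi_\tc/G\ge1/25$ for large $\chi^*$, while $\psi_\tc/G<(1-\beta)/30$ for small $\chi^*$ by \eqref{eq:pair}. By continuity we can choose $\chi^*\asymp1$ with $\psi_\tc/G=(1-\beta)/30$.
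\end{itemize}
By \eqref{eq:stable}, these properties persist, with an arbitrarily small loss, on a square $|\chi_i-\chi^*|\le2\delta$. Let $\bar\psi$ be the maximum of $(\psi_\tc)_+$ on this square. If $h_\tc$ is tight, then $\bar\psi\le(1-\beta)G/15$.

In the last two alternatives, \eqref{eq:pair} gives $\dot b\gtrsim1$. The fillers, which have $a\asymp|w|\asymp\sqrt\eps$, are then inactive, and $X\ge1/3$ by \eqref{eq:comp}. Thus in all three alternatives the pair carries weight $\gtrsim1$. As $Y$ is bounded, both $y_1$ and $y_2$ are active. Therefore $\ip Nd=0$, where
\begin{equation}\label{eq:tune}
N:=\nabla f(y_1)-\nabla f(y_2)=\kappa\nabla c-(\chi_1-\chi_2)\nabla b+O(\sqrt\eps),\qquad\kappa\asymp\eps^{-1/2}.
\end{equation}

Fix a trial step $t\asymp\tau$ with $t/\tau$ small. We aim the step at $\{c=0\}$ by requiring
\begin{equation}\label{eq:aim}
\big|\dot c+c/t+2s\bar\psi+\operatorname{sgn}(s)\,\delta'\sqrt t\,\big|\le\delta'\sqrt t .
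\end{equation}
The center of this interval for $\dot c$ is $O(\sqrt\tau)=o(\sqrt\eps)$. Fix $\chi_1$ within $\delta$ of $\chi^*$. By \eqref{eq:tune}, at $\chi_2=\chi_1\pm\delta$ the values of $\dot c$ have opposite signs and size $\asymp\sqrt\eps$. So some $\chi_2$ hits the center, and there $|\chi_1-\chi_2|\lesssim\sqrt\eps+\sqrt{\tau/\eps}$.

A further change of $\chi_2$ by $\Delta$ changes $N$ by $O(\Delta)$, and $d$ by $O(\sqrt\Delta)$ because of \eqref{eq:stable}. By \eqref{eq:tune}, it changes $\dot c$ by $O(\sqrt\eps\,\Delta+(\eps+\sqrt\tau)\sqrt\Delta)$. Hence \eqref{eq:aim} holds on an interval of length $\gtrsim\min\{\sqrt{\tau/\eps},\tau/\eps^2\}$.

Assume \eqref{eq:aim}. Either $\dot b\gtrsim1$, or $x$ is special and $s^2\ge\tau/5\gg t$. In both cases
\[
s\dot c-a\dot b+2|w|^2\psi_\tc\le-a\,(2s^2/t+\dot b-2a\bar\psi)\le0.
\]
If $x$ has type $\tc$, this is \eqref{eq:qp} for $x$, so restoring $x$ to the hull does not change $g$. In both cases we also have $b(x+td)-s^2/2\gtrsim t$, while $|c(x+td)|\le t(2|s|\bar\psi+3\delta'\sqrt t)$. Hence $a(x+td)\le t(2\bar\psi+O(\delta'))$, and
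\[
F_\tc(x+td)\le f(x)-h_\tc+t\big(-G+3\bar\psi+O(\delta')\big).
\]
So $F_\tc$ passes, whether $h_\tc$ is tight or loose.

Multiplying the costs gives the bound in (b), with an extra factor $\sqrt\eps$ if $h_\tr>\sqrt\eps$. This proves (a). It also proves (b), unless $x$ is singular and $h_\tr>\sqrt\eps$.

In that last situation $\tau=\iota\eps$, and we recover the lost factor by using $x$ in place of $y_1$, with $s_2$ opposite in sign to $s$. The vector $\nabla f(x)$ has norm $\gtrsim1/\eps$ and is a positive multiple of $\pm\nabla c+O(\eps)$. So again $M\lesssim\eps^{-1/2}$, and $x$ contributes $o(1)$ to $X$ and $\Lambda_\tc$. Moreover, \eqref{eq:pair} holds with $\bar\chi=\chi_2$. Choose $\chi^*$ as before. Then $x$ is active, which gives $\dot c=O(\eps)$ without any tuning. Hence $a(x+td)=o(t)$, and $F_\tc$ passes.
\end{proof}

Call $x$ \emph{exposed} if $\cF$ can occur and $u\ge\eps^{1/10}$. Let $\mathcal E$ be the event $\cN$ if $x$ is exposed, and $\cN\cup\cF$ otherwise.

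\begin{lem}[Comparison of Rates]\label{lem:compare}
We have $R+\Pi\gtrsim\eps^{6.1}$ and $\E[\,t;\mathcal E\,]\lessapprox\eps^{1/5}(R+\Pi)$.
\end{lem}
\begin{proof}
The first bound follows from Lemmas \ref{lem:cert} and \ref{lem:descent}(a), since $\nu^3\ge\eps^{1/10}$. We may therefore ignore contributions of size $O(\eps^{6.3})$. These include $\cF$ at a point that is not exposed, the events $\cN_k$ with $k\ge7$, and the exceptional event of Lemma \ref{lem:step}. It remains to bound $\tau_k\Prob(\cN_k)$ for $k\le6$, using Lemma \ref{lem:short}(a).

Suppose that $x$ is not singular. If $\tau_k\le\iota\eps$, the contribution is $O(\eps^7)$. If $\tau_k>\iota\eps$, Lemma \ref{lem:descent} gives $R\gtrapprox\min\{\eps^4,\eps^{(5+k)/2}\}$, which is enough.

Suppose that $x$ is singular. If $\tau_k\le\eps^{3.3}$, the contribution is $O(\eps^{6.3})$. By Lemma \ref{lem:descent}(b), it is $\lesssim\eps^{1.5-1.3}R$ if $\eps^{3.3}<\tau_k\le\iota\eps$, and it is $\lessapprox\sqrt\eps\,R$ if $\tau_k>\iota\eps$.
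\end{proof}

At an exposed point the event $\cF$ need not be rare. We control it by means of the bounded decreasing function
\[
\varphi(h):=\frac1{1+h/\eps^{2/3}}+\frac1{1+h/\eps^{1/2}}.
\]
Let $\Delta\varphi$ denote the change of $\varphi(h)$ in the iteration.

\begin{lem}[Leaving an Exposed Point]\label{lem:exposed}
If $x$ is exposed, then $\E[\,\Delta\varphi;\ G>\eta\,]\gtrsim\Prob(\cF)$.
\end{lem}
\begin{proof}
Put $\ell=\eps^{2/3}$. Lemma \ref{lem:short}(b) gives
\[
u\lesssim1,\qquad u\ell\lesssim\mu_\tr-\mu_\tc\lesssim b\lesssim\ell,\qquad b^{3/2}\gtrsim u\eps.
\]
Within $O(\eps)$ of $x$ we therefore have $|w|\asymp\sqrt b$, $\chi\lesssim1/u$ and $a\lesssim\ell/u$. Let $H=C_1\ell/u$ with $C_1$ large. At every point within $O(\eps)$ of $x$ where $f$ is not attained by $F_\tr$ with $r>0$, we then have $h\le H/10$.

\smallskip\noindent\emph{Case 1: $h>2H$.}
Here $x$ has wall type, and $r=h_\tr=h+O(\ell)\lesssim\sqrt\eps$. With probability $\gtrsim1$ all samples are good wall points. Then $G\asymp\eps^{-1/2}$ and $\dot{\tb}\ge1$. An accepted step has $\beta tG\le h_\tr+2t$, so $t\lesssim h\sqrt\eps\lesssim\eps$.

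For $x$ itself, \eqref{eq:qp} gives $\dot{\tb}\ge2r(G-2)$, and so $r(x+td)\le(r-t(G-3))_+$ for $t\lesssim h\sqrt\eps$. The functions $\mu_\tr$, $\mu_j$ and $F_\tc$ stay below $f(x)-h/2$. Thus every $t\le\delta h\sqrt\eps$ is accepted, the step satisfies $t\asymp h\sqrt\eps$, and $h$ falls by a constant fraction.

If $h\ge\delta'\sqrt\eps$, the second term of $\varphi$ increases by $\gtrsim1$. Otherwise $t\ge2r^2$, so $\tb(x+td)>0$, and the new value of $h$ is at most $H$. The first term of $\varphi$ then increases by $\gtrsim u\gtrsim\Prob(\cF)$.

\smallskip\noindent\emph{Case 2: $h\le2H$.}
Assume $c\ge0$. For $c<0$, reverse the sign conditions on $c$ and exchange odd and even below. We prescribe members of the simple types $1,3,5$ and a member $y$ of type $\tc$ with $c(y)>0$, using $x$ itself where it qualifies.

If $F_\tc>f-\delta u\ell$ at $x$, we also require $a(y)\in[h_\tc,h_\tc+\delta u\ell]$. By Lemma \ref{lem:types}(a), such a sample has probability $\gtrsim u\ell\sqrt b/\eps\gtrsim u^2$. All remaining samples are taken from the set $\{y':c(y')>c\}$, and all of them have the type that is most likely in that set.

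The event $\cF$ also needs members of the types $1,3,5$ and a member of type $\tc$ with $c>0$. In addition it needs at least $J-4$ further simple samples. So the event just described has probability $\gtrsim u^{6-J}\Prob(\cF)$.

The sample is one-sided, so $\Lambda_\tc,X\lesssim\sqrt b/u=o(1)$. By \eqref{eq:comp}, $G\ge1/3$ and $\dot{\tb}\gtrsim1$, so no wall member is active. Since $\dot\mu_\tr,\dot\mu_j\le-G+O(\alpha)$, the functions $F_\tr$ and $\mu_j$ pass for all $t=o(1)$.

We claim that a member of type $\tc$ is active. Suppose not. Then $g_3=O(\alpha^3)$. Comparing two members in \eqref{eq:qp} gives $\Lambda_\tr\le\Lambda+O(\alpha^2)$, and also $\Lambda_i-\Lambda_j=O(\alpha^2)$ for any two simple types that are present. At least three odd types and at most two even types are present. So $g_3\le-\alpha^3/20$ and $\dot c\gtrsim1$, which contradicts \eqref{eq:qp} for $y$. The claim follows, and with it $|\dot c|\lesssim\sqrt b/u$.

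Take a trial step $t\asymp u^2\ell$, with an implied constant much smaller than $\delta$. Along the step, $a$ changes at a rate $O(1/u)$. Hence $F_\tc$ passes if $F_\tc\le f-\delta u\ell$ at $x$. Otherwise $a\gtrsim u\ell$, and $c$ stays positive along the step. Compare the value of
\[
\ip{\nabla a}d=\frac{s}{2|w|^2}\ip{\nabla c}d-\chi\ip{\nabla b}d
\]
at a point of the step with its value at $y$. The difference is
\[
O\Big(\frac{\delta u\ell}{b}+\frac{t+\eps+a^2}{ub}+\frac{t+\eps}{\sqrt b}\Big)=O(\delta).
\]
So $F_\tc$ passes by \eqref{eq:qp}. Thus $h$ falls by $\gtrsim u^2\ell$, and $\Delta\varphi\gtrsim u^4$. Since $J\ge10$, the lemma follows.
\end{proof}

\subsection{Nonconvergence}
Say that a run \emph{fails} if the test $\norm{g^k}\le\nu_k$ succeeds infinitely often and $x^k$ converges to a point $x^\infty$ with $\dist(0,\bar\partial f(x^\infty))\ge2\bar\nu$, where $\bar\nu>0$ is the constant in the next theorem. In a failed run $\eps_k\downarrow0$, and also $\nu_k\downarrow0$ if $\theta_\nu<1$.

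\begin{thm}[Nonconvergence on an Open Set]\label{thm:main}
For every $\beta\in(0,1)$ there is a nonempty open set of affine families of monic real polynomials of degree $150$ in $77$ variables with the following property. For each family, with root abscissa $f$, there is a point $\bx$ such that, for all $m\ge78$ and $\gamma,\theta_\eps\in(0,1)$, there are constants $C,\bar\nu>0$ for which the following holds. If
\[
\theta_\eps\le\theta_\nu^{30}\qquad\text{and}\qquad\eps_0^{1/30}\le\nu_0\le\bar\nu,
\]
then the GS Algorithm started at $x^0$ fails with probability at least
\[
1-C\big(\norm{x^0-\bx}^{1/2}+\eps_0^{1/40}\big).
\]
On the event so obtained, all roots at all iterates and at $x^\infty$ have multiplicity at most two.
\end{thm}
\begin{proof}
Take an open set of families that satisfy $\cH$ with a common $\rho$, and rescale the variables by $\rho$ as described above. The hypotheses ensure that $\eps_k$ is small and that $\eps_k^{1/30}\le\nu_k\le\eta$ for all $k$. We may assume $x^0\in B_{\rho/2}(\bx)$. Stop the process when it leaves $B_\rho(\bx)$. All sums below run over the iterations before that time.

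Put $\Phi=\exp(L\varphi(h))$ for a constant $L$, and consider one iteration with $\eps$ held fixed. A step with $G>\eta$ increases $\Phi$ by at least $L\Phi\,\Delta\varphi$. No step decreases it by more than $\Phi$, or by more than $O(t/\eps^{2/3})$. By Lemma \ref{lem:exposed}, we can fix $L$ so large that
\[
\E[\Delta\Phi]\ge\Prob(\cF\setminus\mathcal E)-O(\eps^{-2/3})\,\E[\,t;\mathcal E\,].
\]
Let $\Psi=\sqrt\eps\,\Phi$. A reduction of the radius changes $\Psi$ by $O(\sqrt\eps)$. By Lemmas \ref{lem:step} and \ref{lem:compare}, the quantity $U:=\E[\,t;\ G\le\eta\,]$ satisfies
\begin{align*}
U&\le C'\,\E[\Delta\Psi]+O(\eps^{-1/6})\,\E[\,t;\mathcal E\,]+O(\sqrt\eps)\,\Pi\\
&\le C'\,\E[\Delta\Psi]+O(\eps^{1/40})(R+\Pi).
\end{align*}

Sum this over any finite number of iterations. The terms in $\Psi$ telescope, and $0\le\Psi\lesssim\sqrt{\eps_0}$. Each radius is reduced at most once, so $\E\sum\eps_k^{1/40}\Pi_k\lesssim\eps_0^{1/40}$. Since $h\ge0$, we also have
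\[
\tfrac\beta2\,\E\textstyle\sum R_k\le h(x^0)+\E\sum U_k.
\]
For small $\eps_0$ these inequalities combine to give
\begin{equation}\label{eq:length}
\E\textstyle\sum\norm{x^{k+1}-x^k}\lesssim\E\sum(R_k+U_k)\lesssim h(x^0)+\eps_0^{1/40}.
\end{equation}
By Markov's inequality, the path has length less than $\rho/2$ with the stated probability. In that case the process is never stopped, and $x^k$ converges to a point $x^\infty\in\Omega$. For small $\bar\nu$, Lemma \ref{lem:open} gives $\dist(0,\bar\partial f(x^\infty))\ge2\bar\nu$. All roots have multiplicity at most two on $\Omega$.

Finally, $\sum(R_k+\eps_k^{1/40}\Pi_k)$ is almost surely finite, while $R_k+\Pi_k\gtrsim\eps_k^{6.1}$. Hence, almost surely, the radius of an unstopped run is not eventually constant.
\end{proof}

\begin{cor}[Arbitrary Initial Radius and Target]
For the same families, suppose that $\theta_\eps<\theta_\nu^{30}<1$. For any $\eps_0,\nu_0>0$, the algorithm fails with positive probability from every starting point sufficiently close to $\bx$.
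\end{cor}
\begin{proof}
Choose $K$ so large that $\eps=\theta_\eps^K\eps_0$ and $\nu=\theta_\nu^K\nu_0$ satisfy the hypotheses of Theorem \ref{thm:main}, with $C\eps^{1/40}<1/2$. For $x^0$ close enough to $\bx$, Lemma \ref{lem:cert} applies with these values. In each of the first $K$ iterations there is then a positive probability that all samples fall in $B_\eps(x^0)$ and that the test succeeds. Now apply the theorem.
\end{proof}

\begin{cor}[Single-Input Feedback]
Theorem \ref{thm:main} holds for the spectral abscissa of $A+\mathbf b\,x^T\mathbf C$, for all $(A,\mathbf b,\mathbf C)$ in a nonempty open subset of $\R^{150\times150}\times\R^{150}\times\R^{77\times150}$.
\end{cor}
\begin{proof}
The characteristic polynomial is affine in $x$ and depends continuously on $(A,\mathbf b,\mathbf C)$. Every affine family of monic polynomials arises in this way from a companion matrix.
\end{proof}

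\section{Concluding Remarks}
The failure in Theorem \ref{thm:main} differs from the degenerate outcome allowed in \cite{BL21}, where the target stops decreasing. Here the algorithm keeps reporting success. If $\theta_\nu<1$ and the termination tolerances are positive, a failed run stops with its optimality test satisfied, however small those tolerances are. Almost sure convergence to stationary points therefore cannot be restored by assuming generic single-input data, transversality, or multiplicities at most two.

Two limitations should be kept in mind. First, the proof needs $\theta_\eps\le\theta_\nu^{30}$. We have not tried to optimize the exponent or the dimensions, but the argument does not reach $\theta_\eps=\theta_\nu$. Second, the set we construct is open among single-input families, and we do not claim that it is open among all affine matrix families. The single-input structure enters through \eqref{eq:root}, which confines the large gradients near a double root to a small neighborhood of a four-dimensional subspace. In a general family they may generate many more search directions, and these could let the iterates escape. Whether the algorithm converges for generic matrix families, or for generic single-input families when the target decreases quickly, remains open.

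\end{document}
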